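\documentclass[10pt,aps,prx,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,hyperref}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Unconditional memory advantage in the measurement records of quantum reservoirs}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We prove unconditional lower bounds on the memory that a classical machine needs to reproduce the single-shot outputs of a fixed quantum reservoir driven by independent scalar inputs. The reservoir has $n$ memory qubits, which are measured every $T$ steps, and is noiseless apart from its resets. We first consider qubit resetting with the reset outcomes recorded. For a Haar-random unitary, binary inputs and $T\le 2^{n/6}$, with high probability every accurate classical emulator needs $T-\log_2(nT)-O(1)$ bits, essentially the length of the input. For Clifford dynamics, the value of magic in the input states depends on the record. If reset outcomes are discarded, $O(n^3)$ bits suffice at constant error for every $T$. If they are recorded, at least a fraction $1/24-o(1)$ of amplitude-encoded Clifford reservoirs have the echo state property and yet require $\min\{T,2^n\}$ bits, up to factors polynomial in $n$ and $\log T$. This follows from a general lower bound for smooth, nondegenerate unitary drives that generate an approximate $3$-design, which also applies to Hamiltonian encoding. The separations are exponential for exponentially long streams. They concern samples, not expectation values.
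\end{abstract}

\maketitle

\section{Introduction}

\subsection{Quantum Reservoirs as Streaming Devices}

In quantum reservoir computing (QRC), a time series drives a fixed quantum system, and measurements of that system are passed to a trained readout. The input enters either through a repeatedly reset qubit~\cite{FN} or through a term of the Hamiltonian~\cite{Sannia}. The internal dynamics are not trained. The approach rests on the expectation that an untuned system of $n$ qubits already processes its input in a way that a classical device of comparable size cannot.

A reservoir reads each input once and retains only its physical state. Its natural competitor is therefore a classical streaming machine, and the natural measure of size is memory. In this setting, lower bounds can be proved without complexity assumptions.

\subsection{The Open Question: Is an Untuned Reservoir Hard to Replace?}

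Xia, Cao, Qiu and Li~\cite{Xia} asked which resources could give QRC a scalable advantage. For qubit resetting they showed that expectation values have bounded degree in each encoded input. They also argued that Clifford reservoirs remain classically simulable even with non-stabilizer input states, so that magic must come from the dynamics. Their evidence for an advantage is a $\mathsf{BQP}$-hardness theorem for Hamiltonian encoding, in which the inputs spell out a chosen circuit. This leaves open whether a typical reservoir, on typical inputs, is hard to replace.

Exponential memory advantages are known for purpose-built streaming algorithms~\cite{LeGall,GKKRW,Zhao}, recently also on random or randomly ordered streams~\cite{BDJ,Voronova}. Polynomial advantages are known for specially constructed sequence models~\cite{Anschuetz}. Closest to our task are the bounds of Montanaro~\cite{Montanaro} and Kretschmer \emph{et al.}~\cite{Kretschmer} for sampling a measurement of a transmitted state. There the inputs describe an arbitrary or Haar-random state and a measurement. A reservoir receives only one scalar per step, and repeats the same fixed interaction.

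We answer the question for the data that a reservoir produces in a single run. These data can include the outcomes of the resets. Such records arise in measure-and-reset and monitored protocols~\cite{Hu,Morgui}, and multi-time correlations have been proposed as an unused resource in QRC~\cite{Keenan}.

\subsection{Summary of Main Results}

Throughout, the $n$ memory qubits are measured every $T$ steps, and there is no noise beyond the resets unless stated. The lower bounds are for independent uniform inputs. They hold against randomized classical machines with unlimited computation and full knowledge of the reservoir.

\textit{1. Almost every qubit-resetting reservoir has an incompressible record.---}
Take a Haar-random unitary, binary inputs, recorded resets and $T\le2^{n/6}$. With high probability, a classical machine with slightly fewer than $T$ bits of memory does essentially no better than random guessing on a test that the reservoir passes with a constant margin (Theorem~\ref{thm:haar}).

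\textit{2. Input magic can give a Clifford reservoir an exponential advantage, but only if resets are recorded.---}
With discarded resets, every Clifford reservoir with any single-qubit encoding has a constant-error emulator with $O(n^3)$ bits, independently of $T$ (Theorem~\ref{thm:discard}). With recorded resets and amplitude encoding, a constant fraction of Clifford reservoirs need $\Omega(2^n)$ bits once $T\ge 2^n\operatorname{poly}(n)$ (Theorem~\ref{thm:clifford}). These reservoirs use $O(n^2)$ gates per step and no feed-forward, and they have the echo state property (ESP).

\textit{3. Low-order scrambling forces a nearly maximal memory cost.---}
Suppose each step is a unitary that depends smoothly and nondegenerately on the input, and $w$ steps form an approximate $3$-design. Then the classical memory is at least of order $\min\{T/(n^2w),2^n\}$, up to factors depending on the regularity of the drive and an additive logarithm (Theorem~\ref{thm:scramble}). This gives an exponential lower bound for almost every Hamiltonian-encoded Ising reservoir, for sufficiently long runs and sufficiently weak damping (Corollary~\ref{cor:ising}).

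\section{Qubit Resetting and the Two Sources of Magic}

\subsection{The Architecture and Its Classical Emulators}

Let $D=2^n$. We write $|\cdot|$ for Euclidean and Hilbert--Schmidt norms, $\norm{\cdot}$ for the operator norm, and $\log$ for $\log_2$. The symbols $c,c'$ denote positive absolute constants.

An \emph{epoch} starts with the memory in a computational basis state $\ket{z_0}$ and lasts $T$ steps. It ends with a measurement of all memory qubits in that basis, with outcome $z\in\{0,1\}^n$. This readout prepares the next epoch. Our results hold for every $z_0$, so they apply to any epoch of a long run.

At step $t$, one additional qubit is prepared in the state
\begin{equation}
\sqrt{1-u_t}\,\ket0+\sqrt{u_t}\,\ket1,\qquad u_t\in[0,1].
\label{eq:amplitude}
\end{equation}
A fixed unitary $U$ acts on all $n+1$ qubits. The input qubit is then reset by measuring it in the computational basis, with outcome $y_t$. If $y_t$ is \emph{discarded}, the step is the usual partial-trace map~\cite{FN,Xia}. If it is \emph{recorded}, it is emitted at once as an output. In neither case is it fed back to the memory.

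\begin{definition}[Classical Emulator]
An $S$-bit emulator has at most $2^S$ internal states. At step $t$ it reads $u_t$, changes state and, if resets are recorded, emits $y_t$. After step $T$ it emits $z$. Each action is an arbitrary stochastic function of the current state and current input, and may depend on $t$, $T$, $z_0$ and the reservoir. Earlier inputs and outputs cannot be reread. The \emph{error} is the total variation distance between the joint laws of inputs and outputs under the emulator and under the reservoir.
\end{definition}

This class contains all hidden Markov models and all finite-precision recurrent networks with $S$ bits of state.

\subsection{Generic Dynamics with Stabilizer Inputs}

Let the inputs be independent uniform bits, so that Eq.~\eqref{eq:amplitude} prepares the stabilizer state $\ket{u_t}$. For a \emph{history} $a=((u_1,y_1),\dots,(u_t,y_t))$, put
\begin{equation}
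\psi_a=2^{t/2}K_{y_tu_t}\cdots K_{y_1u_1}\ket{z_0},\qquad K_{yu}=\bra yU\ket u .
\end{equation}
Given the inputs, the reservoir emits $(y_1,\dots,y_T,z)$ with probability $2^{-T}|\langle z|\psi_a\rangle|^2$. Adapting the heavy-output test of Ref.~\cite{AC}, we call an output \emph{heavy} if $D|\langle z|\psi_a\rangle|^2>1$. An emulator is tested on the history formed by its own outputs $y_t$, which it may choose as it likes.

\begin{theorem}[Generic Qubit-Resetting Reservoirs]\label{thm:haar}
For every $\epsilon\in(0,1)$ there is $\kappa_\epsilon$ with the following property. Let $n\ge\kappa_\epsilon$ and $T\le2^{n/6}$, and let $U$ be Haar random. With probability at least $1-2^{-n}$, the following hold for every $z_0$, with uniform binary inputs and recorded resets:

(a) The output of the reservoir is heavy with probability at least $2/e-\epsilon$.

(b) The output of any emulator with
\begin{equation}
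S\le T-\log(nT)-\kappa_\epsilon
\end{equation}
is heavy with probability at most $1/e+\epsilon$. Its error is therefore at least $1/e-2\epsilon$.
\end{theorem}

\textit{Proof.} Although the same $U$ is used at every step, moderately many histories lead to nearly independent Gaussian vectors. An emulator that merges histories cannot find outputs that are heavy for unusually many of them. See Appendix~\ref{app:haar}. \hfill$\blacksquare$

A uniformly random $z$ is heavy with probability close to $1/e$, while $2T$ bits suffice for exact emulation. At $T=\lfloor2^{n/6}\rfloor$ the separation in memory is exponential. A Haar-random $U$ has no short circuit, however, so we turn next to reservoirs that do.

\subsection{Clifford Dynamics with Magic Inputs}

With Clifford dynamics and stabilizer inputs, a tableau of $O(n^2)$ bits reproduces all outputs~\cite{AG}. For non-stabilizer inputs, Ref.~\cite{Xia} observed that each Pauli expectation value is still easy to compute. That does not settle the cost of sampling $z$, whose law involves $2^n$ such values. We show that this cost is polynomial when the resets are discarded.

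\begin{theorem}[Clifford Reservoirs with Discarded Resets]\label{thm:discard}
Let $U$ be any Clifford unitary, replace Eq.~\eqref{eq:amplitude} by any single-qubit encoding, and discard the resets. For every $\epsilon\in(0,1)$ and every $T$, there is an emulator with
\begin{equation}
S=O\!\left(n\,[n+\log(1/\epsilon)]^2\right)
\end{equation}
whose output is within total variation distance $\epsilon$ of that of the reservoir on every input sequence.
\end{theorem}

\textit{Proof.} All but $O(n^2+n\log(1/\epsilon))$ inputs can be replaced by random stabilizer states, and the exceptions can be chosen online. See Appendix~\ref{app:discard}. \hfill$\blacksquare$

Recording the resets changes the answer. As in Ref.~\cite{Xia}, the ESP means that, with resets discarded and no readouts, the memory state forgets its initial condition for almost every input sequence.

\begin{theorem}[Clifford Reservoirs with Recorded Resets]\label{thm:clifford}
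Use the encoding~\eqref{eq:amplitude} with independent inputs uniform on $[0,1]$. At least a fraction $1/24-o(1)$ of the Clifford unitaries on $n+1$ qubits have both of the following properties:

(a) The reservoir has the ESP.

(b) With recorded resets, for every $T\ge2$ and $z_0$, an emulator with error at most $1/40$ needs
\begin{equation}
S\ge c\,\min\{T/n^{c'},\,2^n\}-c'\log n,
\end{equation}
and $O(\min\{T,2^n\}\log T)$ bits suffice.
\end{theorem}

\textit{Proof.} For these reservoirs, the evolution conditioned on the record is unitary and scrambles in $\operatorname{poly}(n)$ steps. Theorem~\ref{thm:scramble} below then applies. See Appendix~\ref{app:clifford}. \hfill$\blacksquare$

The upper bound is attained by storing either the history or the state vector, and the theorem says that no method is substantially better. Sampling from Clifford circuits with magic inputs was known to take superpolynomial time under complexity assumptions~\cite{YJS}. The bound here is on memory and needs no assumption.

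The averaged memory state of these reservoirs converges to $I/D$. Judged by the expectation values of their memory, they are therefore inert, in agreement with Ref.~\cite{Xia}. Their advantage lies in the correlations between the inputs, the record and the readout.

\section{From Scrambling to Memory: Unitary Reservoirs and Hamiltonian Encoding}

\subsection{Unitary Reservoirs}

The following class includes undamped Hamiltonian encoding and the recorded reservoirs of Theorem~\ref{thm:clifford}.

\begin{definition}[Unitary Reservoir]\label{def:unitary}
At each step, a unitary reservoir reads an independent input $u$ uniform on $[0,1]$, emits an independent uniform symbol $y$ from a finite set (possibly a singleton), and applies a unitary $V(u,y)$ to its memory.

It is \emph{$B$-regular}, for $B\ge1$, if $V$ is twice continuously differentiable in $u$ on $\mathcal I=[1/4,3/4]$ and the traceless part $A(u,y)$ of $iV^\dagger\partial_uV$ satisfies, on $\mathcal I$,
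\begin{equation}
\norm{A}\le B,\qquad \norm{\partial_uA}\le B,\qquad \Tr A^2/D\ge B^{-2}.
\end{equation}

Let $\pi(V)=V^{\otimes3}\otimes\overline V^{\otimes3}$, let $\Pi$ be the Haar average of $\pi$, and let $\mathcal M=\E\,\pi(V(u,y))$. The reservoir \emph{scrambles in $w$ steps} if $\norm{\mathcal M^w-\Pi}\le D^{-6}$.
\end{definition}

Scrambling is a quantitative form of non-commutativity. If $V(u)=e^{-i\Delta t(H_0+uH_1)}$ and $[H_0,H_1]=0$, the state depends only on $\sum_tu_t$~\cite{Xia}, and a counter emulates the reservoir.

\subsection{The Memory Cost of Scrambling}

\begin{theorem}[Scrambling Reservoirs]\label{thm:scramble}
Suppose a $B$-regular unitary reservoir scrambles in $w$ steps. For every $T\ge2$ and $z_0$, an emulator with error at most $1/40$ needs
\begin{equation}
S\ge cB^{-24}\min\left\{\frac{T}{n^2w},\,2^n\right\}-c'\log(2nB),
\label{eq:main}
\end{equation}
and $O(2^n\log T)$ bits suffice.
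\end{theorem}

\textit{Proof.} We show that the evolution over a block of steps contracts all traceless operators, even when it is averaged over an exponentially unlikely set of inputs. The states of a small emulator select sets that are no more unlikely than this. Over many blocks its output therefore loses its correlation with the true state. See Appendix~\ref{app:scramble}. \hfill$\blacksquare$

Scrambling alone does not suffice. If $u$ selects a uniformly random Clifford unitary, one step is an exact $3$-design, but $O(n^2)$ bits emulate the reservoir. The smooth dependence on $u$ is what converts a condition on low moments into an exponential bound.

The contraction estimate is related to the growth of circuit complexity. For random circuits, such growth has been derived from spectral gaps of high moments~\cite{CHH,BH}, and recently by Li~\cite{Li} through a direct argument that avoids designs. Our estimate assumes only second moments and one random scalar per step. It combines the integration by parts of Stein's method~\cite{Chatterjee,Meckes} with the matrix exponential potential of Ahlswede and Winter~\cite{AW}.

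\subsection{The Driven Ising Reservoir}

Consider the model used in Refs.~\cite{Sannia,Xia},
\begin{equation}
V(u)=e^{-i\Delta tH(u)},\qquad H(u)=\sum_{i<j}J_{ij}X_iX_j+h\sum_iZ_i+h(1+u)\sum_iX_i .
\label{eq:ising}
\end{equation}
Its only output is the readout $z$.

\begin{corollary}[Hamiltonian Encoding]\label{cor:ising}
Let $|J_{ij}|\le1$, let $h$ and $\Delta t$ lie in a fixed compact subinterval of $(0,\infty)$, and let $n$ be large. For almost every choice of parameters, the reservoir~\eqref{eq:ising} scrambles in a finite number $w$ of steps. For $T\ge n^2w2^n$, an emulator with error at most $1/80$ needs $2^n/n^{O(1)}$ bits. This remains true with amplitude damping at rate $\gamma$ on each spin, provided $\gamma nT\Delta t\le1/80$.
\end{corollary}

\textit{Proof.} See Appendix~\ref{app:ising}. \hfill$\blacksquare$

\section{Discussion and Conclusion}

An untuned quantum reservoir on unstructured inputs can require exponentially more memory to emulate classically than it uses itself. This happens for both standard encodings. In the qubit-resetting architecture, the necessary magic can come from the dynamics alone (Theorem~\ref{thm:haar}) or from the inputs alone (Theorem~\ref{thm:clifford}). In the second case, Theorem~\ref{thm:discard} shows that the record is indispensable. The advantage is compatible with the ESP because that property concerns the averaged state. The state conditioned on the record retains its dependence on the history until the next readout.

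The results have definite limits. They concern single-shot outputs, and imply no advantage for linear regression on expectation values. They assume coherent evolution, or very weak damping, throughout an epoch. An exponential gap also needs exponentially many inputs, as it must, since a classical machine can store a short history. For polynomial $T$, Theorem~\ref{thm:clifford} gives polynomial gaps of arbitrarily high degree.

Two extensions remain open. The fraction $1/24$ comes from the sufficient conditions in our proof, which does not treat Clifford reservoirs whose conditional dynamics are non-unitary. For the Ising model we prove that $w$ is finite but do not bound it. A polynomial bound on this third-moment mixing time would, by Eq.~\eqref{eq:main}, determine the memory cost of that model for all $T$, up to factors polynomial in $n$ and $\log T$.

\appendix

\section{Proof of Theorem~\ref{thm:haar}: Generic Qubit-Resetting Reservoirs}
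\label{app:haar}

\subsection{Coupling Histories to Gaussian Vectors}

A \emph{query} is a pair $(a,u)$ of a history and a next input. Its two \emph{children} are the histories obtained by appending $(u,0)$ or $(u,1)$ to $a$. Asymptotic notation in this appendix refers to $n\to\infty$ and is uniform in $T\le D^{1/6}$.

\begin{lemma}[Gaussian Coupling]\label{lem:gauss}
Fix $z_0$ and a set $\mathcal A$ of histories of length $T$ that can be reached from the empty history with $J\le n^3T$ queries in total. A Haar-random $U$ can be coupled with independent complex Gaussian vectors $g_a$, $a\in\mathcal A$, of covariance $I/D$, so that with probability at least $1-e^{-n^3T}$,
\begin{equation}
\max_{a\in\mathcal A,\;z}|\langle z|\psi_a-g_a\rangle|=o(D^{-1/2}).
\end{equation}
\end{lemma}

\textit{Proof.} Number the queries in order of length. For query $j=(a,u)$, let $e_j=\ket u\otimes\psi_a$. Its children have vectors $\psi_{jy}=\sqrt2\,\bra yUe_j$. Take independent Gaussian vectors $g_{jy}$ of covariance $I/D$, and set
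\begin{equation}
f_j=(\ket0\otimes g_{j0}+\ket1\otimes g_{j1})/\sqrt2 .
\end{equation}
Let $\hat e_j$ and $\hat f_j$ be the Gram--Schmidt orthonormalizations of the two sequences. If $e_j$ lies in the span of the earlier $\hat e_i$, choose $\hat e_j$ orthogonal to them by a fixed rule. Define $U\hat e_j=\hat f_j$ successively, and complete $U$ uniformly on the orthogonal complement. The vector $\hat e_j$ is determined by the earlier steps, and $\hat f_j$ is uniform among unit vectors orthogonal to its predecessors. Hence $U$ is Haar distributed.

By construction, there are coefficient vectors $x_j=(x_{ij})_i$ with
\begin{equation}
Ue_j=\sum_ix_{ij}f_i,\qquad \psi_{jy}=\sum_ix_{ij}g_{iy}.
\label{eq:coeff}
\end{equation}
Put $\delta=c'\sqrt{n^3T/D}$. By the standard bounds on Gaussian singular values and chi-square tails~\cite{Vershynin}, for large enough $c'$ the following hold with probability at least $1-e^{-n^3T}$:

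(i) The Gram matrix of $\ket{z_0}$ and all the $g_{jy}$ is within $\delta$ of the identity in operator norm.

(ii) For every $z$, $\sum_{j,y}|\langle z|g_{jy}\rangle|^2\le\delta^2$.

Assume both. Since $T\le D^{1/6}$, we have $JT\delta=o(1)$. By (i), the Gram matrix of the $f_j$ is also within $\delta$ of the identity. Equation~\eqref{eq:coeff} then gives $|x_j|^2\le|e_j|^2/(1-\delta)$ and
\begin{equation}
\bigl|\langle\psi_{iy}|\psi_{jy'}\rangle-\mathbf 1_{y=y'}\langle e_i|e_j\rangle\bigr|\le3\delta|e_i||e_j|,\qquad
|\langle z_0|\psi_{jy}\rangle|\le2\delta|e_j| .
\end{equation}
For $i=(a,u)$ and $j=(a',u')$ we have $\langle e_i|e_j\rangle=\mathbf 1_{u=u'}\langle\psi_a|\psi_{a'}\rangle$. Induction on the length first yields $|\psi_a|^2\le(1+3\delta)^T\le2$, and then $\langle\psi_a|\psi_{a'}\rangle=\mathbf 1_{a=a'}+O(T\delta)$.

Thus the Gram matrix of the $e_j$ is entrywise within $O(T\delta)$ of the identity, and its eigenvalues are at least $1/2$. It follows that $|e_j-\hat e_j|=O(\sqrt J\,T\delta)$. Similarly, $|f_j-\hat f_j|=O(\delta)$. Therefore $|Ue_j-f_j|=O(\sqrt J\,T\delta)$, and $x_j$ is within $O(\sqrt J\,T\delta)$ of the $j$th coordinate vector. By (ii) and Cauchy--Schwarz,
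\begin{equation}
|\langle z|\psi_{jy}-g_{jy}\rangle|=O(\sqrt J\,T\delta^2)=O(n^{9/2}T^{5/2}/D)=o(D^{-1/2}).
\end{equation}
Distinct members of $\mathcal A$ correspond to distinct pairs $(j,y)$, so their Gaussian vectors are independent. \hfill$\blacksquare$

\subsection{Success Probability of the Reservoir}

Apply Lemma~\ref{lem:gauss} to a single history. The $D$ variables $D|\langle z|g_a\rangle|^2$ are independent standard exponentials, and $\int_1^\infty xe^{-x}dx=2/e$. Truncate them at a large constant depending on $\epsilon$. Hoeffding's inequality then gives
\begin{equation}
\sum_{z\ \mathrm{heavy}}|\langle z|\psi_a\rangle|^2\ge2/e-\epsilon,
\end{equation}
except with probability $e^{-n^3T}+e^{-\Omega_\epsilon(D)}$. A union bound over the $4^TD$ choices of $(a,z_0)$ leaves a failure probability below $2^{-n-1}$ for large $n$. The probability of a heavy output is the average of the left side over all histories. This proves (a).

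\subsection{Success Probability of an Emulator}

Set
\begin{equation}
k=\lceil100n/\epsilon^2\rceil,\qquad m=\lceil100T/\epsilon^2\rceil,\qquad \ell=\lceil\log(4m/\epsilon)\rceil .
\end{equation}
For large $n$ we have $\ell\le n$. We may assume $T>\ell$, since otherwise (b) is vacuous for large $\kappa_\epsilon$.

A \emph{configuration} consists of $z_0$, distinct prefixes $a_1,\dots,a_k$ of length $T-\ell$, distinct suffixes $b_1,\dots,b_m$ of length $\ell$, and strings $z_1,\dots,z_m$. It is \emph{dense} if $z_j$ is heavy for the history $a_ib_j$ for more than a fraction $1/e+\epsilon/2$ of the pairs $(i,j)$.

These $km$ histories need at most $kT+km\ell\le n^3T$ queries. On the event of Lemma~\ref{lem:gauss}, a heavy pair has $D|\langle z_j|g_{a_ib_j}\rangle|^2>1-o(1)$. These Gaussian events are independent, each with probability at most $1/e+\epsilon/4$. By Hoeffding's inequality, a fixed configuration is dense with probability at most
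\begin{equation}
e^{-\epsilon^2km/8}+e^{-n^3T}\le e^{-6kT-6mn}+e^{-n^3T}.
\end{equation}
There are at most $D\,4^{kT}8^{mn}=e^{O_\epsilon(nT)}$ configurations. For large $n$, none is dense except with probability $2^{-n-1}$.

Assume that none is dense. By fixing the random choices of the emulator, we may make it deterministic without lowering its success probability. Partition the $2^{T-\ell}$ input prefixes according to the state they lead to, and split each class into groups of $k$. At most $k2^S$ prefixes are left over. This is a fraction at most $\epsilon/4$ if $S\le T-\ell-\log(4k/\epsilon)$, which follows from the hypothesis of (b) for large $\kappa_\epsilon$.

Within a group, each input suffix produces the same remaining outputs for all $k$ members. Fewer than $m$ input suffixes can succeed on more than a fraction $1/e+\epsilon/2$ of the group, since $m$ of them would form a dense configuration. These exceptional suffixes have probability at most $m2^{-\ell}\le\epsilon/4$. The total success probability is at most $1/e+\epsilon$. \hfill$\blacksquare$

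\section{Proof of Theorem~\ref{thm:discard}: Discarded Resets}
\label{app:discard}

\subsection{Choosing Which Inputs to Hold}

For input $j$, let $\sigma_j\in\{X,Y,Z\}$ be an axis along which its Bloch vector is largest in magnitude. The other two components have magnitude at most $1/\sqrt2$.

In the Heisenberg picture, a Pauli string $R$ on the current memory pulls back to a signed product of Paulis on the past inputs and the initial memory. Say that $R$ \emph{crosses} input $j$ if its factor there anticommutes with $\sigma_j$. The indicator of crossing is a linear functional $\beta_j$ of the label of $R$ in $\F_2^{2n}$. Since the inputs form a product state, a string that crosses $r$ inputs has expectation value at most $2^{-r/2}$ in magnitude.

Let $d=2n+2\lceil\log(1/\epsilon)\rceil$. The emulator adds each new input to a list of \emph{held} inputs. Suppose the list reaches length $2nd+1$. The words $(\beta_j(R))_{j\ \mathrm{held}}$ form a linear code of dimension at most $2n$. The span of its words of weight at most $d$ has a basis of at most $2n$ such words, so all these words are supported within $2nd$ coordinates. (This observation is also used in code sparsification~\cite{KPS}.) Hence there is a held input $j$ such that every string crossing $j$ crosses more than $d$ inputs.

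The emulator \emph{releases} the first such input. That is, it replaces the input by a random eigenstate of $\sigma_j$, drawn with the Born probabilities. For a fixed input sequence, the set of released inputs is deterministic.

\subsection{Accuracy}

On average over the random eigenstates, each released input is dephased along its axis. Let $\Delta$ be the resulting change in the final memory state.

If a final Pauli string $R$ crosses no released input, then $\Tr[R\Delta]=0$. Otherwise its emulated expectation value is zero. Pulling $R$ back to the time of that release shows that it crosses more than $d$ inputs, so its true expectation value is at most $2^{-d/2}$ in magnitude. Therefore
\begin{equation}
\norm{\Delta}_1^2\le D\Tr\Delta^2=\sum_R\Tr[R\Delta]^2\le4^n2^{-d}\le\epsilon^2,
\end{equation}
and the law of $z$ changes by at most $\epsilon/2$ in total variation.

\subsection{Memory}

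For each of the $O(nd)$ held inputs, the emulator stores four items: the functional $\beta_j$, the axis $\sigma_j$, an eigenvalue of $\sigma_j$ sampled exactly on arrival, and the Bloch vector to precision $c\epsilon/(nd)$. Each step updates $\beta_j$ by a fixed linear map. The eigenvalue is used only if the input is released. The rounded vector is used only if the input is still held at time $T$, so rounding adds at most $\epsilon/2$ to the error.

The emulator also stores the channel from the held inputs to the memory, with $\ket{z_0}$ and the released eigenstates inserted. Its adjoint maps a subgroup of the Pauli group homomorphically to Paulis on the held inputs, and maps all other Pauli strings to zero. It is specified by at most $2n$ generators and their images, which take $O(n^2d)$ bits. This channel determines its own update under a reservoir step or a release. Together with the held Bloch vectors, it determines the law from which $z$ is drawn. The total memory is $O(n^2d+nd\log(nd/\epsilon))=O(nd^2)$. \hfill$\blacksquare$

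\section{Proof of Theorem~\ref{thm:scramble}: Scrambling Reservoirs}
\label{app:scramble}

Let $\mathcal H$ be the real space of traceless Hermitian matrices with inner product $\langle v,v'\rangle=\Tr[vv']$. A block of steps acts on $\mathcal H$ by conjugation, as an orthogonal map $R$ that depends on the symbols $(u,y)$ of the block. Let $\mathsf P$ denote the law of the true process. Unmarked expectations refer to $\mathsf P$.

\subsection{Contraction under Conditioning}

\begin{lemma}[Block Contraction]\label{lem:contract}
Consider a block of at least $k(w+1)$ steps, where $k\ge1$, and set
\begin{equation}
\eta=10^{-6}B^{-8},\qquad \lambda=\eta\min\{k/n,D\}.
\end{equation}
If a law $\nu$ on the symbols of the block has density at most $e^{\eta\lambda/2}$ with respect to $\mathsf P$, then $\norm{\E_\nu R}\le1-\eta/2$.
\end{lemma}

\textit{Proof.} Fix unit vectors $v,v'\in\mathcal H$ and let $f=\langle v',Rv\rangle\in[-1,1]$. Let $\mu$ be the tilted law with density $e^{\lambda f}/\E e^{\lambda f}$, which is at most $e^{2\lambda}$. We will prove
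\begin{equation}
\E_\mu f\le1-\eta .
\label{eq:goal}
\end{equation}
This suffices. Nonnegativity of relative entropy gives $\ln\E e^{\lambda f}\le\lambda\E_\mu f$. Jensen's inequality then gives $\lambda\E_\nu f\le\eta\lambda/2+\lambda(1-\eta)$, and $v,v'$ were arbitrary.

\textit{Step 1: Derivatives.} Mark the steps $t_j=j(w+1)$ for $1\le j\le k$. Write $(u_j,y_j)$ for the symbol at $t_j$, and $\partial_j$ for the derivative in $u_j$. Let $\mathcal F_j$ be the $\sigma$-algebra of the symbols up to $t_j$, and let $W_j$ be the product of the unitaries of the block strictly before $t_j$. For $u\in\mathcal I$, define
\begin{equation}
L_j(u)=-i\bigl[W_j^\dagger A(u,y_j)W_j,\ \cdot\ \bigr],\qquad g_j(u)=L_j(u)v .
\end{equation}
The operator $L_j$ and its derivative $L_j'$ are antisymmetric on $\mathcal H$, with norm at most $2B$. For $u_j\in\mathcal I$ we have $\partial_jR=RL_j(u_j)$. With $\xi=R^{\mathsf T}v'$, this gives
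\begin{equation}
\partial_jf=\langle\xi,g_j\rangle,\qquad \partial_j^2f=\langle\xi,L_jg_j+g_j'\rangle .
\end{equation}
Let $r=|\xi-v|=\sqrt{2(1-f)}$. By antisymmetry, $\langle v,g_j\rangle=\langle v,g_j'\rangle=0$ and $\langle v,L_jg_j\rangle=-|g_j|^2$. Hence
\begin{equation}
|\partial_jf|\le2Br,\qquad \partial_j^2f\le-|g_j|^2+6B^2r .
\label{eq:derivs}
\end{equation}

\textit{Step 2: Second moments.} For a unit $\zeta\in\mathcal H$ we have $\langle\zeta,g_j(u)\rangle=\Tr[W_j^\dagger AW_jO]$, where $O=-i[v,\zeta]$ and $|O|\le2$. For a Haar-random unitary, the mean square of this trace is $|A|^2|O|^2/(D^2-1)$.

Given $\mathcal F_{j-1}$ and $y_j$, the unitary $W_j$ is a fixed unitary followed by $w$ fresh steps. The representation $V^{\otimes2}\otimes\overline V^{\otimes2}$ is contained in $\pi$. The conditional mean square is therefore within $D^{-6}|A|^2|O|^2$ of the Haar value, and so lies between $1/2$ and $3/2$ times that value. The same holds with $\partial_uA$ in place of $A$. We also have $\sum_\zeta|[v,\zeta]|^2=2D$ for an orthonormal basis of $\mathcal H$. For each $u\in\mathcal I$, it follows that
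\begin{equation}
\E[g_jg_j^{\mathsf T}|\mathcal F_{j-1}]\preceq\frac{8B^2}{D}I,\qquad
\E[g_j'(g_j')^{\mathsf T}|\mathcal F_{j-1}]\preceq\frac{8B^2}{D}I,\qquad
\E[\,|g_j|^2|\mathcal F_{j-1}]\ge B^{-2}.
\label{eq:moments}
\end{equation}

\textit{Step 3: Selecting nearly orthogonal directions.} Define
\begin{equation}
G_j=\frac1{8B^2}\int_{\mathcal I}\bigl(3g_jg_j^{\mathsf T}+g_j'(g_j')^{\mathsf T}\bigr)\,du .
\end{equation}
Then $0\preceq G_j\preceq I$ and $\E[G_j|\mathcal F_{j-1}]\preceq(2/D)I$. Every continuously differentiable $\varphi$ on $\mathcal I$ satisfies $\varphi(u)^2\le2\int\varphi^2+2\int|\varphi\varphi'|\le\int(3\varphi^2+\varphi'^2)$. Consequently $g_j(u)g_j(u)^{\mathsf T}\preceq8B^2G_j$ for all $u\in\mathcal I$.

Define $h_j\in\{0,1\}$ recursively. Let $\omega_j$ be the matrix $\exp(\sum_{i<j}h_iG_i)$ normalized to unit trace, and set $h_j=1$ exactly when $\Tr[\omega_jG_j]\le16B^4/D$. Note that $h_j$ does not depend on $u_j$. Since $\omega_j$ is $\mathcal F_{j-1}$-measurable, Markov's inequality gives
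\begin{equation}
\mathsf P(h_j=0\,|\,\mathcal F_{j-1})\le1/(8B^4).
\label{eq:select}
\end{equation}
By the Golden--Thompson inequality and $e^{G_j}\preceq I+2G_j$, step $j$ multiplies $\Tr\exp(\sum_i h_iG_i)$ by at most $1+32B^4/D$. The initial trace is less than $D^2$, so $\norm{\sum_jh_jG_j}\le2n+32B^4k/D$ for every symbol sequence.

Let $\chi(u)=\max\{0,1-4|u-1/2|\}$, which is supported on $\mathcal I$. Since $|\xi|=1$, we obtain the pointwise bound
\begin{equation}
\lambda\sum_jh_j\chi(u_j)(\partial_jf)^2\le8\lambda B^2\left(2n+\frac{32B^4k}{D}\right)\le\frac{272}{10^6}\,\frac{k}{B^2}.
\label{eq:grad}
\end{equation}

\textit{Step 4: The selected directions survive the tilt.} Put $N_j=h_j\chi(u_j)|g_j(u_j)|^2\in[0,4B^2]$. Since $\int\chi=1/4$, Eqs.~\eqref{eq:moments} and~\eqref{eq:select} give
\begin{equation}
\E[N_j|\mathcal F_{j-1}]\ge\frac14\left(\frac1{B^2}-\frac{4B^2}{8B^4}\right)=\frac1{8B^2}.
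\end{equation}
Applying Hoeffding's lemma successively, for $\tau>0$ we have
\begin{equation}
\E\exp\Bigl[\tau\Bigl(\frac k{8B^2}-\sum_jN_j\Bigr)\Bigr]\le e^{2\tau^2kB^4}.
\end{equation}
Changing the law to $\mu$ costs at most a factor $e^{2\lambda}$. Jensen's inequality with $\tau=B^{-2}\sqrt{\lambda/k}$ yields
\begin{equation}
\E_\mu\sum_jN_j\ge\frac k{8B^2}-4B^2\sqrt{k\lambda}\ge\left(\frac18-\frac4{10^3}\right)\frac k{B^2}.
\label{eq:survive}
\end{equation}

\textit{Step 5: Integration by parts.} The integral of $\partial_j[\chi(u_j)(\partial_jf)e^{\lambda f}]$ over $u_j$ vanishes. Since $h_j$ does not depend on $u_j$,
\begin{equation}
\E_\mu\,h_j\bigl[\chi'(u_j)\partial_jf+\chi(u_j)\partial_j^2f+\lambda\chi(u_j)(\partial_jf)^2\bigr]=0 .
\end{equation}
Sum over $j$, and use Eqs.~\eqref{eq:derivs} and~\eqref{eq:grad} together with $|\chi'|\le4$. This gives
\begin{equation}
\E_\mu\sum_jN_j\le14B^2k\,\E_\mu r+\frac{272}{10^6}\,\frac k{B^2}.
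\end{equation}
Comparison with Eq.~\eqref{eq:survive} shows that $\E_\mu r\ge1/(224B^4)$. Thus $\E_\mu(1-f)\ge(\E_\mu r)^2/2\ge\eta$, which is Eq.~\eqref{eq:goal}. \hfill$\blacksquare$

\subsection{A Bounded Test}

We may assume $n\ge5$, by adjusting the constants in Eq.~\eqref{eq:main}. Let $b=\lceil4n/\eta\rceil$ and $k=\lfloor T/(b(w+1))\rfloor$. If $k=0$, the claimed lower bound is vacuous for suitable constants. Otherwise, divide the epoch into $b$ blocks, each of at least $k(w+1)$ steps.

Let $\psi$ be the final state determined by the symbols. Define the cross-entropy score $\Xi=D|\langle z|\psi\rangle|^2$ and its truncation $\Xi_4=\min\{\Xi,4\}$. Since $T\ge w$, we have $\norm{\mathcal M^T-\Pi}\le D^{-6}$. The second and third Haar moments give
\begin{equation}
\E\,\Xi\ge\frac{2D}{D+1}-D^{-4},\qquad \E\,\Xi^2\le7 .
\end{equation}
Using $\Xi_4\ge\Xi-\Xi^2/16$ and $D\ge32$, we get
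\begin{equation}
\E\,\Xi_4\ge3/2 .
\label{eq:qscore}
\end{equation}

\subsection{The Score of a Small Emulator}

Let $\mathsf Q$ be the law of an emulator with error at most $\epsilon=1/40$. Let $M_0$ be its initial state and $M_i$ its state after block $i$. Because the emulator chooses the symbols $y$ itself, we first remove the runs on which its law is far from $\mathsf P$.

Let $\mathsf P_i$ and $\mathsf Q_i$ be the marginal laws of the symbols of block $i$. By the Hahn decomposition, there is a set $F_i$ on which $\mathsf Q_i\le(b/\epsilon)\mathsf P_i$ and whose complement has $\mathsf P_i$-measure at most $\epsilon/b$. Some block lies outside its set with probability at most $\epsilon$ under $\mathsf P$, and hence at most $2\epsilon$ under $\mathsf Q$.

Call a pair of states $(m,m')$ \emph{rare} for block $i$ if
\begin{equation}
\mathsf Q(M_{i-1}=m,\ M_i=m',\ \text{block }i\in F_i)<\epsilon\,4^{-S}/b .
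\end{equation}
Let $\mathcal G$ be the event that every block lies in its set and no pair $(M_{i-1},M_i)$ is rare. Then $\mathsf Q(\mathcal G)\ge1-3\epsilon$.

Condition on $\mathcal G$ and on $M_0,\dots,M_b$. By the Markov property of the emulator and the independence of the inputs, the $b$ blocks and $z$ are mutually independent. The law $\nu_i$ of block $i$ is its law under $\mathsf Q$ given $M_{i-1}$, $M_i$ and membership in $F_i$. Its density with respect to $\mathsf P_i$ is at most $4^S(b/\epsilon)^2$.

Suppose that $4^S(b/\epsilon)^2\le e^{\eta\lambda/2}$. Write $v_z=\ket z\bra z-I/D$, so that $\Xi=1+D\langle v_z,R_b\cdots R_1v_{z_0}\rangle$. By independence and Lemma~\ref{lem:contract}, the conditional mean of $\Xi$ is at most
\begin{equation}
1+D\prod_{i=1}^b\norm{\E_{\nu_i}R_i}\le1+D(1-\eta/2)^b\le1+1/D .
\end{equation}
Thus $\E_{\mathsf Q}\Xi_4\le1+1/D+12\epsilon$. Since $0\le\Xi_4\le4$, this implies $\E\,\Xi_4\le1+1/D+16\epsilon<3/2$, contradicting Eq.~\eqref{eq:qscore}. We conclude that
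\begin{equation}
S>\frac{\eta^2}{4\ln2}\min\{k/n,D\}-\log(40b).
\end{equation}
As $k\ge c\eta T/(nw)$, this proves Eq.~\eqref{eq:main}.

For the upper bound, sample each $y_t$ uniformly and round the state vector after each step to an $(\epsilon/T)$-net of the unit sphere. Unitary steps do not amplify rounding errors, and a point of the net takes $O(D\log T)$ bits. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:clifford}: Recorded Resets}
\label{app:clifford}

\subsection{Reduction to a Unitary Reservoir}

Let $U$ be a uniformly random Clifford unitary. With probability $1/4-o(1)$,
\begin{equation}
U^\dagger(Z\otimes I)U=Y\otimes P
\label{eq:type}
\end{equation}
for a signed Pauli string $P\ne\pm I$ on the memory. Condition on this event and on $P$.

The input state~\eqref{eq:amplitude} is $e^{-i\theta Y/2}\ket0$, with $\theta=2\arcsin\sqrt u$. Equation~\eqref{eq:type} implies $\bra yU(Y\otimes I)=(-1)^y\bra yU(I\otimes P)$. The Kraus operator for outcome $y$ is therefore $V(u,y)/\sqrt2$, where
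\begin{equation}
V(u,y)=C_y\,e^{-i(-1)^y\theta P/2},\qquad C_y=\sqrt2\,\bra yU\ket0 .
\label{eq:kraus}
\end{equation}
This is the rotation with a random sign familiar from measurement-based computation~\cite{RB}, here left uncorrected.

We have $C_y^\dagger C_y=I+(-1)^y\bra0Y\ket0P=I$. So $C_y$ is unitary, and it is Clifford because its Choi state is a stabilizer state. In particular, the outcomes $y_t$ are independent fair bits, independent of the inputs. Equation~\eqref{eq:kraus} defines a unitary reservoir with $A=(-1)^y\theta'(u)P/2$. On $\mathcal I$ we have $2\le\theta'\le4$ and $|\theta''|\le4$, so it is $2$-regular.

Replacing $U$ by $(I\otimes C)U$, for a Clifford unitary $C$, preserves $P$ and replaces $C_0$ by $CC_0$. Hence $C_0$ is uniformly distributed. Label Pauli strings by $\F_2^{2n}$, with symplectic form $\langle\cdot,\cdot\rangle$. Let $p$ be the label of $P$, and let $\phi\in\mathrm{Sp}(2n,2)$ describe the map $R\mapsto C_0^\dagger RC_0$. Put $p_t=\phi^tp$.

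\subsection{Generating the Symplectic Group}

The \emph{transvection} along a nonzero vector $v$ is the map $x\mapsto x+\langle x,v\rangle v$. We use three known results.

(F1) Transvections along a spanning set of vectors generate an irreducible group if the graph joining non-orthogonal vectors is connected. An irreducible subgroup of $\mathrm{Sp}(2n,2)$ generated by transvections is $\mathrm{Sp}(2n,2)$, an orthogonal group $\mathrm O^\pm(2n,2)$, or a symmetric group $S_{2n+1}$ or $S_{2n+2}$. In the last case, for large $n$, its transvections are the transpositions. See Ref.~\cite{McLaughlin}, and Proposition 3.2 and Theorem 1.4 of Ref.~\cite{Eberhard}.

(F2) The group $\mathrm{Sp}(2n,2)$ has diameter $n^{O(1)}$ with respect to every generating set that contains a transvection (Theorem 1.2 of Ref.~\cite{Eberhard}).

(F3) The average of $\pi$ over the Clifford group is $\Pi$~\cite{WebbZhu}.

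\begin{lemma}[Generation]\label{lem:generate}
For fixed $p\ne0$ and uniform $\phi$, with probability at least $1/6-o(1)$ the vectors $p_0,\dots,p_{2n-1}$ form a basis and the transvections along $p_0,\dots,p_{2n}$ generate $\mathrm{Sp}(2n,2)$.
\end{lemma}

\textit{Proof.} Let $b_t=\langle p,\phi^tp\rangle$, so that $b_0=0$ and $\langle p_i,p_j\rangle=b_{|i-j|}$. Call $b=(b_1,\dots,b_{2n})\in\F_2^{2n}$ \emph{admissible} if the matrix $\Gamma=(b_{|i-j|})_{0\le i,j<2n}$ is nonsingular.

\textit{Step 1: Each admissible $b$ has probability $1/(4^n-1)$.} There are $|\mathrm{Sp}(2n,2)|/(4^n-1)$ bases $p_0,\dots,p_{2n-1}$ with Gram matrix $\Gamma$ and $p_0=p$. Each determines a unique $p_{2n}$ with $\langle p_i,p_{2n}\rangle=b_{2n-i}$, and the map $p_i\mapsto p_{i+1}$ is then symplectic. This is a bijection between such bases and the maps $\phi$ with sequence $b$.

\textit{Step 2: A large family of admissible sequences.} Put $\alpha=\phi+\phi^{-1}$ and $m_j=\langle p,\phi\alpha^jp\rangle$. Expanding $\alpha^j$ writes $m_j$ as $b_{j+1}$ plus a fixed combination of earlier entries of $b$. This defines a bijection $b\leftrightarrow(m_0,\dots,m_{2n-1})$ on all of $\F_2^{2n}$.

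As formal Laurent polynomials in $\phi$, the elements $\alpha^i$ and $\phi\alpha^i$, $0\le i<n$, form a basis of the span of $\phi^{1-n},\dots,\phi^n$. In this basis $\Gamma$ becomes
\begin{equation}
\begin{pmatrix}0&\mathsf H\\ \mathsf H&0\end{pmatrix},\qquad \mathsf H=(m_{i+j})_{0\le i,j<n}.
\end{equation}
The diagonal blocks vanish because $\alpha^{i+j}$ is symmetric under $\phi\leftrightarrow\phi^{-1}$ and $b_0=0$. Thus $b$ is admissible exactly when $\mathsf H$ is nonsingular.

Take coprime $r,s\in\F_2[x]$ with $\deg r<\deg s=n$, $r(0)=0$ and $s(0)=1$. Define the $m_j$ by $r/s=\sum_{j\ge0}m_jx^{-j-1}$. By Kronecker's theorem on Hankel matrices of rational functions, $\mathsf H$ is nonsingular. Different pairs give different $b$, because two proper fractions with denominators of degree at most $n$ coincide if their first $2n$ coefficients do.

Without the coprimality condition there are $4^{n-1}$ pairs. Sieving over irreducible polynomials $g$, the coprime proportion tends to
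\begin{equation}
\prod_{g\ne x}\bigl(1-4^{-\deg g}\bigr)=\frac{1/2}{3/4}=\frac23 .
\end{equation}
We obtain a family of $(1/6-o(1))4^n$ admissible sequences.

\textit{Step 3: Excluding orthogonal groups.} Let $\phi$ have a sequence in this family. The span $\mathcal L$ of all $\alpha^jp$ is isotropic, so its dimension is at most $n$. The series $\sum_jm_jx^{-j-1}=\langle p,\phi(x-\alpha)^{-1}p\rangle$ is a proper fraction whose denominator is the characteristic polynomial of $\alpha$ on $\mathcal L$. It must equal $r/s$, and that polynomial must be $s$. Since $s(0)=1$, there is $v\in\mathcal L$ with $\alpha v=p$. Evaluation at $x=0$ gives $\langle p,\phi v\rangle=0$.

Suppose the transvections generate an orthogonal group, with quadratic form $q$. The polar form of $q$ is $\langle\cdot,\cdot\rangle$, because for both forms $p_i^\perp$ is the fixed hyperplane of the transvection along $p_i$. Invariance of $q$ forces $q(p_i)=1$ for $0\le i\le2n$. Then $q\circ\phi$ and $q$ agree on a basis and have the same polar form, so they are equal. This gives the contradiction
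\begin{equation}
1=q(p)=q(\phi v+\phi^{-1}v)=\langle\phi v,\phi^{-1}v\rangle=\langle\phi v,p\rangle=0 .
\end{equation}

\textit{Step 4: Irreducibility and excluding symmetric groups.} Consider the graph on $\{0,\dots,2n\}$ with an edge $ij$ when $b_{|i-j|}=1$. All but $o(4^n)$ sequences have the following two properties.

First, $b_t=b_{t+1}=1$ for some $t\le n$. Then $i$ and $i+1$ have the common neighbor $i+t+1$ or $i-t$, so the graph is connected.

Second, $b_t=b_{3t}=b_{5t}=1$ and $b_{2t}=b_{4t}=0$ for some $t$ with $5t<2n$. (For uniform $b$, the choices $t=7^j$ give independent trials.) Then the transvection along $p_0$ fails to commute with each of the three distinct, mutually commuting transvections along $p_t,p_{3t},p_{5t}$. This is impossible for transpositions.

By (F1), the remaining $(1/6-o(1))4^n$ sequences of the family give the full symplectic group. Step 1 completes the proof. \hfill$\blacksquare$

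Equation~\eqref{eq:type} and the conclusion of Lemma~\ref{lem:generate} hold together with probability at least $1/24-o(1)$. We assume both from now on.

\subsection{Polynomial Scrambling Time}

Let $x$ be a unit vector with $\Pi x=0$. Put $x_t=\mathcal M^tx$ and $\delta^2=1-|x_{2n+1}|^2$. For $0\le t\le2n$,
\begin{equation}
\E\,|\pi(V)x_t-x_{t+1}|^2=|x_t|^2-|x_{t+1}|^2\le\delta^2 .
\end{equation}
Restrict to the outcome $y=0$. The function $\theta\mapsto\pi(C_0e^{-i\theta P/2})x_t-x_{t+1}$ is a vector-valued trigonometric polynomial of degree at most $3$, and $\theta$ has density $\tfrac12\sin\theta$ on $[0,\pi]$. Apply the equivalence of norms on scalar trigonometric polynomials of degree at most $3$ to each coordinate, and sum the squares. This shows that the function has norm $O(\delta)$ at every $\theta$, with an absolute constant.

Taking $\theta=0$ gives $x_t=\pi(C_0)^tx+O(n\delta)$. Comparing a general $\theta$ with $\theta=0$ then gives
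\begin{equation}
|\pi(e^{-i\theta P_t/2})x-x|=O(n\delta),\qquad P_t=C_0^{-t}PC_0^t,\quad 0\le t\le2n .
\end{equation}
At $\theta=\pm\pi/2$ these rotations are Clifford unitaries acting as the transvections along $p_t$. At $\theta=\pi$ they generate the Pauli group up to phases. By Lemma~\ref{lem:generate} and (F2), every Clifford unitary is, up to a phase, a product of $n^{O(1)}$ such rotations. Each therefore moves $x$ by at most $n^{O(1)}\delta$.

By (F3), the Clifford average of the images of $x$ is zero. Hence $\delta\ge n^{-O(1)}$, that is, $\norm{\mathcal M^{2n+1}-\Pi}\le1-n^{-O(1)}$. Taking powers, the reservoir scrambles in $w=n^{O(1)}$ steps.

Theorem~\ref{thm:scramble} now gives the lower bound in (b) and the upper bound $O(2^n\log T)$. Alternatively, an emulator can store every $y_t$, and every $\theta_t$ to precision $c/T$, in $O(T\log T)$ bits.

\subsection{The Echo State Property}

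Pull a memory Pauli string $R$ back through one step, writing $U^\dagger(I\otimes R)U=\sigma\otimes R'$. Its coefficient is multiplied by $1$, $\sin\theta$, $0$ or $\cos\theta$ when $\sigma$ is $I$, $X$, $Y$ or $Z$, respectively.

If $\sigma=I$, then $R'=C_0^\dagger RC_0$, and $R'$ commutes with $P$ by Eq.~\eqref{eq:type}. If this happens for $2n$ consecutive steps, the label of $R$ is orthogonal to $\phi^{-1}p,\dots,\phi^{-2n}p$. These vectors form a basis, so $R=\pm I$.

A string that becomes the identity has no dependence on the initial state. Any other string acquires a factor $\sin\theta$, $0$ or $\cos\theta$ in each window of $2n$ steps. Almost every input sequence contains infinitely many disjoint windows in which all angles lie in $[\pi/6,\pi/3]$. Each such window multiplies the magnitude of the coefficient by at most $\sqrt3/2$. The dependence on the initial state therefore vanishes, which proves (a). Since the averaged step is a mixture of unitaries, the limiting memory state is $I/D$. \hfill$\blacksquare$

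\section{Proof of Corollary~\ref{cor:ising}: Hamiltonian Encoding}
\label{app:ising}

\subsection{Regularity}

Write $\Sigma_x=\sum_iX_i$, and similarly for $y$ and $z$. Then
\begin{equation}
A(u)=\int_0^{\Delta t}e^{isH(u)}\,h\Sigma_x\,e^{-isH(u)}\,ds ,
\end{equation}
so $\norm A=O(n)$ and $\norm{\partial_uA}=O(n^2)$. Moreover, $\Tr[AH(u)]=\Delta t\,h^2(1+u)nD$ and $\Tr H(u)^2=O(n^2D)$. Cauchy--Schwarz gives $\Tr A^2/D=\Omega(1)$. The reservoir is thus $B$-regular with $B=O(n^2)$.

\subsection{Scrambling}

Let $\mathcal K$ be the closed subgroup of $\mathrm{PU}(D)$ generated by the $V(u)$. Take the $J_{ij}$ to be rationally independent. By Kronecker's density theorem, for all but countably many $\Delta t$ the group $\mathcal K$ contains $e^{-isH(0)}$ and $e^{-isH(1)}$ for all real $s$.

Suppressing factors of $i$, its Lie algebra then contains $\Sigma_x\propto H(1)-H(0)$ and $\Sigma_y\propto[\Sigma_x,H(0)]$. It therefore contains $\Sigma_z$ and $\sum_{i<j}J_{ij}X_iX_j$. By rational independence and closedness, it contains each $X_iX_j$. Commuting with $\Sigma_z$ gives $X_iY_j+Y_iX_j$, and commuting that with $X_iX_j$ gives $Z_i+Z_j$. For $n\ge3$ we obtain every $Z_i$, and then every single-qubit Pauli. Together with the $X_iX_j$, these generate $\mathfrak{su}(D)$. Hence $\mathcal K=\mathrm{PU}(D)$.

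If $\mathcal Mx=e^{i\vartheta}x$ with $x\ne0$, strict convexity of the norm gives $\pi(V(u))x=e^{i\vartheta}x$ for all $u$. Then $x$ spans a one-dimensional representation of $\mathrm{PU}(D)$, which must be trivial. So $\mathcal M-\Pi$ has spectral radius less than one, and $w$ is finite. Theorem~\ref{thm:scramble} gives the stated bound for the undamped reservoir at error $1/40$.

\subsection{Weak Damping}

The total dissipator has diamond norm at most $2\gamma n$. By Duhamel's formula, damping changes the law of $z$ by at most $\gamma nT\Delta t\le1/80$ in total variation, on every input sequence. An emulator of the damped reservoir with error $1/80$ is therefore an emulator of the undamped one with error $1/40$. \hfill$\blacksquare$

\end{document}
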